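# On the Training Complexity of Cluster-aware Supervised Learning: Polylogarithmic Convergence and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

Chen and Xie (2022) proved that their regularized alternating minimization (RAM) algorithm for cluster-aware supervised learning (CluSL) terminates finitely. For bounded losses and a fixed tolerance, their iteration bound is linear in the sample size $n$. This paper shows that regularizing the training step as well reduces the bound to $O(\log^{K-1}n)$, for any fixed number $K$ of clusters and without convexity or smoothness. The output satisfies the same assignment condition as that of RAM, and the model of every cluster, however small, is optimal up to a prescribed average loss. We prove a matching lower bound for all randomized algorithms that access the models by training them on subsets of the data. For strongly convex Lipschitz costs, the training tolerance can be removed at the same rate. For general bounded costs, removing it forces $\Omega(n/\log n)$ training calls.

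*Key words:* Clustering, Supervised Learning, Alternating Minimization, Stationary Point, Oracle Complexity.

## 1. Introduction

A hospital that serves several kinds of patients may predict outcomes better with a few specialized models than with a single one. The groups are rarely known beforehand, so they must be learned together with the models. The CluSL framework of Chen and Xie (2022) formalizes this task, and their RAM algorithm alternates between reassigning samples and retraining models. Since each iteration retrains every model, the number of iterations matters.

Their main result (Theorems 1 and 2 there) is that RAM with regularization parameter $\epsilon$ stops within $(R^0-R^*)/(2\epsilon)$ iterations, and that its output is stationary when $\epsilon$ is small enough. The initial optimality gap $R^0-R^*$ is a sum over all samples, so this bound has order $n/\epsilon$. Linear growth in $n$ does occur, even for 2-means on the line (Appendix A). This paper determines when it can be avoided.

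### 1.1. Relevant Literature

**Finite convergence.** Finite convergence of $k$-means-type methods goes back to Selim and Ismail (1984), and Lloyd's algorithm can need exponentially many iterations (Vattani 2011). Har-Peled and Sadri (2005) studied a lazy variant that moves only significantly misassigned points, and bounded its iterations by a polynomial in $n$ and the spread of the data. This variant and RAM are the closest predecessors of our algorithm.

**Rates for aggregate stationarity.** For concave minimization, the best Frank–Wolfe gap after $t$ steps is at most the initial optimality gap divided by $t$ (Yurtsever and Sra 2022). Pokojovy et al. (2026) applied this to Lloyd's algorithm. For smooth losses, Ding et al. (2024) proved an $O(1/t)$ rate for squared gradient norms weighted by relative cluster sizes. These measures average over the data and can overlook a badly assigned sample or a badly trained small cluster. To control every sample and every cluster with them, one must divide the target accuracy by $n$, which again gives a linear bound. We know of no earlier sublinear bound for such a guarantee under general losses.

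**Related techniques.** Accepting only significant improvements is standard in potential games (Chien and Sinclair 2011). Caragiannis et al. (2011) analyze the potential while some players are frozen, as we do for models. Our lower bound uses the classical method of hiding a chain that an oracle reveals one step at a time (Nemirovski and Yudin 1983, Aldous 1983, Carmon et al. 2020).

### 1.2. Summary of Contributions

In this list, $K$, the tolerances and the constants describing the costs are fixed.

(i) We give a doubly regularized alternating minimization (DRAM) algorithm that keeps the iteration bound of RAM and also stops within $O(\log^{K-1}n)$ iterations for arbitrary bounded costs (Theorem 1). Its only relaxation is a training tolerance within each cluster.

(ii) For strongly convex Lipschitz costs, we obtain the full guarantee of RAM, with exact training, at the same rate (Corollary 2).

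(iii) We prove that the rate in (i) is optimal among all algorithms based on training calls, and that exact training requires $\Omega(n/\log n)$ calls in general (Theorem 2).

Section 2 describes the model. Section 3 presents DRAM and its analysis. Section 4 proves the lower bounds, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_{1,1}$ sums the absolute values of the entries of a matrix.

## 2. Model Formulation

### 2.1. Setting

We are given samples $(x_i,y_i)$, $i\in[n]$, with $n\ge K$. A *model* for cluster $k$ is a pair $z_k=(\theta_k,m_k)\in Z_k$ of an estimator and a centroid. The *cost* of sample $i$ under this model is
$$f_{ik}(z_k)=\ell_k(y_i,x_i,\theta_k)+\rho S_k(x_i,m_k)\ge0,$$
where $\ell_k$ is a loss function, $S_k$ is a dissimilarity function and $\rho\ge0$. For $C\subseteq[n]$, let $F_k(C,z_k)=\sum_{i\in C}f_{ik}(z_k)$.

Let $\Delta$ be the set of matrices $\delta\in\{0,1\}^{n\times K}$ that encode a partition of $[n]$ into nonempty clusters $C_1(\delta),\dots,C_K(\delta)$. The CluSL problem is
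$$R^*=\min_{\delta\in\Delta,\;z}R(\delta,z),\qquad R(\delta,z)=\sum_{k\in[K]}F_k(C_k(\delta),z_k).\tag{1}$$
The number of samples that $\delta$ and $\delta'$ assign differently is $d(\delta,\delta')=\frac12\|\delta-\delta'\|_{1,1}$.

As in Chen and Xie (2022), the training subproblem is assumed solvable. A *training call* $(k,C)$, with $C\ne\emptyset$, returns a minimizer $\hat z_k(C)$ of $F_k(C,\cdot)$, with ties broken by a fixed rule. We call $\hat z_k(C)$ a *trained model*.

### 2.2. Loss and Dissimilarity Functions

Let $B>0$ be an upper bound on the cost of any sample under any trained model. Such a bound always exists because there are finitely many trained models, and DRAM does not need to know it.

If the losses and dissimilarities are continuous and the data and parameters lie in fixed compact sets, then $B$ does not depend on $n$. This covers Gaussian regression with variance bounded away from zero (after adding a constant to the loss), logistic and hinge losses, and neural networks with bounded weights.

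### 2.3. Model Properties

For $\epsilon,\eta\ge0$, we call $(\delta,z)$ an *$(\epsilon,\eta)$-stationary point* if
$$R(\delta,z)\le R(\delta',z)+\epsilon\|\delta-\delta'\|_{1,1}\qquad\forall\,\delta'\in\Delta,\tag{2a}$$
$$F_k(C_k(\delta),z_k)\le\min_{z'\in Z_k}F_k(C_k(\delta),z')+\eta|C_k(\delta)|\qquad\forall\,k\in[K].\tag{2b}$$
The following facts are immediate from the definition.

**Observation 1** *The $(0,0)$-stationary points are the stationary points of Chen and Xie (2022). The $(\epsilon,0)$-stationary points are the points at which RAM with parameter $\epsilon$ can stop. Under (2a), a sample that is not alone in its cluster cannot save more than $2\epsilon$ by switching clusters.*

## 3. Doubly Regularized Alternating Minimization with Its Convergence Analysis

### 3.1. Doubly Regularized Alternating Minimization (DRAM) Algorithm

RAM charges $2\epsilon$ for each reassigned sample. DRAM also charges $\eta|C_k|$ for replacing the model of cluster $k$. We write $C_k^t=C_k(\delta^t)$.

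**Algorithm 1** DRAM for CluSL (1)

**Input:** $\delta^0\in\Delta$, $\epsilon>0$, $\eta\ge0$.

1. Set $t=0$ and $z_k^1=\hat z_k(C_k^0)$ for all $k$.
2. Increase $t$ by one.
3. Choose $\delta^t\in\arg\min_{\delta\in\Delta}\{R(\delta,z^t)+\epsilon\|\delta-\delta^{t-1}\|_{1,1}\}$.
4. For each $k$, if $F_k(C_k^t,z_k^t)-F_k(C_k^t,\hat z_k(C_k^t))>\eta|C_k^t|$, *replace* the model by setting $z_k^{t+1}=\hat z_k(C_k^t)$. Otherwise set $z_k^{t+1}=z_k^t$.
5. If some model was replaced, return to Step 2.

**Output:** $(\delta^t,z^t)$.

An iteration takes the same work as one of RAM: one assignment problem and $K$ training calls. For $\eta=0$, DRAM is RAM with ties broken in favor of the current model.

### 3.2. Convergence Analysis

Let $R^0=R(\delta^0,z^1)$ and $g^0=0$. For $t\ge1$, let
$$R^t=R(\delta^t,z^t),\qquad g^t=R^t-R(\delta^t,z^{t+1})\ge0.$$
If model $k$ is replaced in iteration $t$, then $g^t>\eta|C_k^t|$.

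**Lemma 1** *Every iterate $(\delta^t,z^t)$ with $t\ge1$ satisfies (2a), and consecutive iterates satisfy*
$$g^t+2\epsilon\,d(\delta^t,\delta^{t+1})\le R^t-R^{t+1}\qquad(t\ge0).\tag{3}$$

*Proof:* For every $\delta\in\Delta$, Step 3 gives
$$R^t+2\epsilon\,d(\delta^t,\delta^{t-1})\le R(\delta,z^t)+2\epsilon\,d(\delta,\delta^{t-1}).$$
The triangle inequality yields (2a). Taking $\delta=\delta^{t-1}$ and shifting the index yields (3). Q.E.D.

The bound for RAM compares the progress in (3) with the whole initial gap. We instead compare it with the size of the clusters whose models are changing.

For $J\subseteq[K]$, let $N_J^t=\sum_{k\in J}|C_k^t|$. An interval $[a,b]$ of executed iterations, with $a\ge1$, is a *$J$-window* if no model outside $J$ is replaced in iterations $a,\dots,b-1$. A *move* in the window is a pair $(i,t)$ with $a\le t<b$ such that $\delta^t$ and $\delta^{t+1}$ assign $i$ differently. The move is *repeated* if $i$ has an earlier move in the window.

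**Lemma 2** *If a $J$-window $[a,b]$ contains $P$ repeated moves, then*
$$\sum_{t=a}^{b-1}g^t+2\epsilon P\le BN_J^b.$$

*Proof:* At least $d(\delta^a,\delta^b)$ different samples move, so there are at least $P+d(\delta^a,\delta^b)$ moves. Summing (3) gives
$$\sum_{t=a}^{b-1}g^t+2\epsilon P+2\epsilon\,d(\delta^a,\delta^b)\le R^a-R^b.$$
By (2a), $R^a\le R(\delta^b,z^a)+2\epsilon\,d(\delta^a,\delta^b)$. Since $z^a$ and $z^b$ agree outside $J$, we also have $R(\delta^b,z^a)-R^b\le BN_J^b$. Combining the three inequalities proves the claim. Q.E.D.

For $\eta>0$, define $\kappa=\lceil B/\min\{2\epsilon,\eta\}\rceil$.

**Lemma 3** *Let $\eta>0$ and $|J|=r\ge1$. Every $J$-window can be partitioned into at most $2r(\kappa+1)\log_2(2n)$ intervals, each of which is a $(J\setminus\{k\})$-window for some $k\in J$. If $J=[K]$, then $2K(\kappa+1)$ intervals suffice.*

*Proof:* Let the window be $[a,b]$ and put $t_1=a$. Given $t_l$, let $k_l\in J$ index a largest cluster of $J$ at time $t_l$. If model $k_l$ is replaced in some iteration of $[t_l,b-1]$, let $t_{l+1}-1$ be the first such iteration and take $[t_l,t_{l+1}-1]$ as the $l$th interval. Otherwise take $[t_l,b]$ as the last interval. The $l$th interval is a $(J\setminus\{k_l\})$-window.

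Fix interval indices $p<q$, and let $P$ count the repeated moves in the $J$-window $[t_p,t_q]$. For $p\le l<q$, each member of $C_{k_l}^{t_l}$ is of one of two kinds.

- It belongs to cluster $k_l$ at time $t_{l+1}-1$, when that model is replaced. There are at most $g^{t_{l+1}-1}/\eta$ such members.
- It does not, and so it moved out of cluster $k_l$ within the $l$th interval.

Over all $l$, the members of the second kind give distinct moves out of clusters in $J$. If such a move is not repeated in $[t_p,t_q]$, its sample belonged to a cluster in $J$ at time $t_p$. Hence there are at most $P+N_J^{t_p}$ of these moves. Lemma 2 now gives
$$\frac1r\sum_{l=p}^{q-1}N_J^{t_l}\le\sum_{l=p}^{q-1}|C_{k_l}^{t_l}|\le\frac1\eta\sum_{t=t_p}^{t_q-1}g^t+P+N_J^{t_p}\le\kappa N_J^{t_q}+N_J^{t_p}.\tag{4}$$

Suppose that exactly $c\ge2$ indices $l$ satisfy $2^h\le N_J^{t_l}<2^{h+1}$, for some integer $h\ge0$. Applying (4) to the first and last of them gives
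$$(c-1)2^h/r<(\kappa+1)2^{h+1},$$
so $c\le2r(\kappa+1)$. Since $1\le N_J^t\le n$, at most $\log_2(2n)$ values of $h$ occur. If $J=[K]$, then $N_J^t=n$ and only one occurs. Q.E.D.

**Theorem 1** *For any $\epsilon>0$ and $\eta\ge0$, DRAM stops after a finite number $T$ of iterations at an $(\epsilon,\eta)$-stationary point with objective value at most $R^0$. Moreover:*

*(i) $T\le1+(R^0-R^*)/(2\epsilon)$.*

*(ii) If $\eta>0$, then*
$$T\le K!\,(2\kappa+2)^K\,(\log_2 2n)^{K-1}.$$

*Proof:* By Steps 1 and 4, the pair $(\delta^{t-1},z^t)$ satisfies (2b). Hence the algorithm stops whenever $\delta^t=\delta^{t-1}$. By (3), every iteration except the last lowers the objective by at least $2\epsilon$, which proves (i). The output satisfies (2a) and $R^T\le R^0$ by Lemma 1, and it satisfies (2b) by the stopping rule.

For (ii), the interval $[1,T]$ is a $[K]$-window. Applying Lemma 3 successively with $r=K,K-1,\dots,1$ partitions it into at most $K!\,(2\kappa+2)^K(\log_2 2n)^{K-1}$ intervals that are $\emptyset$-windows. Every iteration before $T$ replaces a model, so an $\emptyset$-window consists of a single iteration. Q.E.D.

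The proof of (ii) does not use the optimality of $\hat z_k(C)$. The bound therefore holds for a heuristic trainer, with (2b) measured against that trainer's output. It also holds if $\Delta$ is restricted by side constraints, such as cluster capacities.

The other conclusions of Chen and Xie (2022), their Theorem 2 and Corollary 1, carry over as follows.

**Corollary 1** *(i) For each instance, the output of DRAM is exactly stationary once $\epsilon$ and $\eta$ are small enough.*

*(ii) After at most $B/(2\epsilon)$ restarts, the output clustering $\delta$ and its trained models $\hat z$ also satisfy $R(\delta,\hat z)-\min_{\delta'\in\Delta}R(\delta',\hat z)\le2n\epsilon$.*

*Proof:* (i) Over all clusterings and trained models, the differences $R(\delta,z)-R(\delta',z)$ and $F_k(C,z_k)-\min F_k(C,\cdot)$ take finitely many values. Choose $2n\epsilon$ and $n\eta$ below all the positive ones.

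(ii) If the inequality fails, restart from a minimizing $\delta'$. This lowers $R^0\in[0,Bn]$ by more than $2n\epsilon$. Q.E.D.

As for RAM, the threshold in (i) can be very small, so we claim no polylogarithmic bound for $\epsilon=0$. The tolerance $\eta$, however, can often be removed.

**Corollary 2** *Suppose that each $Z_k$ is convex and each $f_{ik}$ is $\mu$-strongly convex and $\Lambda$-Lipschitz on $Z_k$. Run DRAM with parameters $\epsilon/2$ and $\eta=\mu\epsilon^2/(8\Lambda^2)$. Then its output clustering $\delta$, together with its trained models $\hat z$, is $(\epsilon,0)$-stationary and has objective value at most $R^0$. The bound of Theorem 1(ii) holds with $\kappa=\lceil\max\{B/\epsilon,\,8B\Lambda^2/(\mu\epsilon^2)\}\rceil$.*

*Proof:* Let $(\delta,z)$ be the output. Strong convexity and (2b) give $\frac\mu2\|z_k-\hat z_k\|^2\le\eta$, so $|f_{ik}(z_k)-f_{ik}(\hat z_k)|\le\epsilon/2$ for all $i,k$. Hence, for every $\delta'\in\Delta$,
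$$R(\delta,\hat z)-R(\delta',\hat z)\le R(\delta,z)-R(\delta',z)+\tfrac\epsilon2\|\delta-\delta'\|_{1,1}\le\epsilon\|\delta-\delta'\|_{1,1}.$$
Training does not increase the objective. Q.E.D.

On bounded data and bounded convex parameter sets, Corollary 2 covers $k$-means. It also covers squared, logistic and hinge losses with a per-sample ridge penalty, squared Euclidean dissimilarity and $\rho>0$. On the instances of Appendix A, it delivers the guarantee of RAM in $O(\log n)$ iterations, whereas RAM takes at least $n/21$.

If $K$ is only an upper limit on the number of clusters, the dependence on $K$ can be made linear.

**Proposition 1** *Let $0<\eta\le B$ and $0<\alpha<1$, and let $G$ denote $R^0$ minus the current objective value. Insert the following before Step 4: while some cluster has $|C_k|\le\alpha G/(KB)$, delete it, give its samples to another cluster, and repeat Step 3 from the resulting clustering. Then the algorithm stops within*
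$$2+\Big(1+\frac{KB}{\alpha\eta}\Big)\ln\frac{Bn}{(1-\alpha)\eta}$$
*iterations, at an $(\epsilon,\eta)$-stationary point for the surviving clusters. The final value of $G$ is at least $1-\alpha$ times its largest value.*

*Proof:* Since $G\le Bn$, the last cluster is never deleted. Only deletions decrease $G$, and each leaves at least a fraction $1-\alpha/K$ of it. Together they leave at least a fraction $1-\alpha$.

The first iteration that replaces a model makes $G>\eta$. In each later such iteration, Step 4 multiplies $G$ by at least $1+x$, where $x=\alpha\eta/(KB)$. Thus $(1-\alpha)\eta(1+x)^{T-2}\le Bn$ whenever iteration $T\ge2$ is reached. Now use $\ln(1+x)\ge x/(1+x)$. Stationarity follows as in Theorem 1. Q.E.D.

## 4. Extension: Lower Bounds for All Algorithms

### 4.1. Setting

We return to problem (1) with exactly $K$ clusters. Identify each model with its cost vector $(f_{ik}(z_k))_{i\in[n]}$. Any finite sets $Z_k$ of nonnegative vectors define an instance: let the dissimilarities vanish, and take $y_i=i$ and $\ell_k(y,x,\theta)=\theta_y$.

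An algorithm learns about the sets $Z_k$ only through training calls, each of which returns the full cost vector of the trained model. It may use randomness and unlimited computation. It outputs a clustering and $K$ cost vectors.

**Theorem 2** *Fix $K\ge2$ and $\epsilon,\eta\in[0,1/10]$, and let $n$ be sufficiently large. Suppose that an algorithm makes at most $Q$ training calls and, on every instance with $n$ samples and costs in $[0,72]$, outputs an $(\epsilon,\eta)$-stationary point with probability at least $1/2$. Then:*

*(i) $Q\ge\big(\log_2n/(11K)\big)^{K-1}$.*

*(ii) If $K=2$ and $\eta=0$, then $Q=\Omega(n/\log n)$.*

After rescaling the costs, Theorems 1 and 2 show that the optimal number of training calls is $\Theta(\log^{K-1}n)$ for fixed $K\ge2$, $B$ and $0<\epsilon,\eta\le B/720$.

### 4.2. Hard Instances and Their Analysis

The instances behave like a counter with $r=K-1$ digits. Cluster $j$ advances one step only after cluster $j+1$ completes a full round.

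**Words and blocks.** Fix an integer $L\ge1$. For $j\in[r]$, order the words
$$W_j=[L]^{j-1}\times\{0,1,\dots,L\}$$
lexicographically, and let $W=\bigcup_jW_j$. A word is a *seed* if it ends in $0$, and *regular* otherwise. The empty word and each regular word $u$ of length less than $r$ have the children $u0,\dots,uL$. Each $w\in W$ has a block $V_w\subseteq[n]$. The blocks are fixed and disjoint, with sizes given below.

**Secrets.** For a regular word $w$, let $U_w$ be a uniformly random subset of $V_w$. For a seed, let $U_w=V_w$. In both cases, let $H_w$ be a uniformly random subset of $U_w$, and put $\bar H_w=U_w\setminus H_w$. All coin flips are independent.

We call the sets $H_w$, and the sets $U_w$ of regular words, *secrets*, and list them in depth-first order. The list of $w$ consists of $U_w$ if $w$ is regular, then the lists of its children in order, and then $H_w$. The full list concatenates the lists of the one-letter words $0,\dots,L$, so it starts with $H_0$ and ends with $H_L$.

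Given the earlier secrets, each secret is a uniformly random subset of its *host*, which is $V_w$ for $U_w$ and $U_w$ for $H_w$. The number $M$ of secrets satisfies $\max\{2L^r,|W|\}\le M\le2|W|$. Put
$$s=\lceil8\ln(100M^2)\rceil,\qquad n_0=K(8s|W|+1).$$

**Block sizes.** For part (i), set $|V_w|=1000e_w$. Here $e_w$ is $n_0$ plus the total size of the blocks of all longer words and of all earlier siblings of $w$. For part (ii), set $|V_w|=10^4s$ for every $w$.

**Models.** Cluster $K$ has one model, with cost $0$ on $H_0$ and cost $8$ elsewhere.

A model of cluster $j\le r$ has a *position* $w\in W_j\cup\{\infty\}$, where $\infty$ comes last. It is either *closed* or *open*, and it can be open only at a regular word. Every cost is $72$ unless the following rules specify otherwise.

(a) For each $v\in W_j$ with $v<w$, the cost is $1$ on one of the sets $H_v,\bar H_v$. An open model with $j<r$ must choose $H_v$. Every other model may choose either set.

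(b) On $U_w$, a closed model costs $7$ and an open model costs $3$, except that an open model with $j=r$ costs $9$ on $H_w$.

(c) For each $v\in W_j$ with $v>w$, the cost on $V_v$ is $7$ if $v$ is a seed and $9$ otherwise.

(d) If $j\ge2$, then for each regular $v\in W_{j-1}$, the cost is $2$ on $H_v$ if $vL<w$, and it is $9$ on all of $V_v$ if $vL\ge w$.

(e) On blocks of words longer than $j$, a closed model costs $0$. So does an open model, except on blocks of descendants of $w$, where it costs $0$ on $H_{w0}$ and $72$ elsewhere.

(f) Finally, a model may *lower* to $1$ the costs of up to $s$ samples in $V_w$. It may do the same for up to $8s$ samples in each block covered by (c) or by the second case of (d).

The set $Z_j$ contains the models given by all permitted choices. Training breaks ties first by the earliest position and then by the lexicographic order of cost vectors.

We call an instance *balanced* if $|H_w|,|\bar H_w|\ge|V_w|/5$ for all $w$, and $|H_w|\le3|V_w|/10$ for all regular $w$. The first lemma says that the counter must run to its end.

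**Lemma 4** *Consider a balanced instance, with the block sizes and tolerances of either part of Theorem 2. At every $(\epsilon,\eta)$-stationary point, the model of cluster $1$ has position $\infty$.*

*Proof:* See Appendix B.1. □

The second says that a call is unlikely to reveal more than two new secrets.

**Lemma 5** *Suppose that a training call is determined by the first $t$ secrets. Then there is a vector determined by the first $t+2$ secrets that equals the answer with probability at least $1-2Me^{-s/8}$.*

*Proof:* See Appendix B.2. □

We use the inequality of Hoeffding (1963) in the following form. A sum of $N$ independent $\{0,1\}$ variables deviates from its mean by at least $\lambda N$ in a given direction with probability at most $e^{-2\lambda^2N}$.

*Proof of Theorem 2:* Suppose that the blocks fit into $[n]$ and that $Q<L^r$. Fix the internal randomness of the algorithm and draw the secrets.

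Simulate the algorithm, answering its $q$th call with the vector from Lemma 5 for $t=2(q-1)$. By induction, this call is determined by the first $2(q-1)$ secrets, so the lemma applies. The simulated and true runs differ with probability at most $2QMe^{-s/8}\le M^2e^{-s/8}\le0.01$.

The simulated output is determined by the first $2Q\le M-1$ secrets. Within $V_L$, a model of cluster $1$ at position $\infty$ costs $1$ exactly on $H_L$ or exactly on $U_L\setminus H_L$. Since $H_L$ is the last secret, the simulated output contains such a model with probability at most
$$\mathbb E\big[2\cdot2^{-|U_L|}\big]=2(3/4)^{|V_L|}\le0.01.$$

Every block has at least $25s$ samples. By Hoeffding's inequality with $\lambda=1/20$, the instance is unbalanced with probability at most $3Me^{-s/8}\le0.03$.

By Lemma 4, the algorithm succeeds with probability at most $0.05$. Averaging over its internal randomness gives a fixed instance with success probability at most $0.05$, a contradiction. Hence $Q\ge L^r$ whenever the blocks fit.

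For part (i), let $A_j$ be $n_0$ plus the total size of the blocks of words of length at least $j$, so that $A_{r+1}=n_0$. A word of length $j$ ending in $p$ has $e_w=1001^pA_{j+1}$. Hence $A_j\le L^{j-1}1001^{L+1}A_{j+1}$, and
$$A_1\le n_0L^{r^2}2^{10r(L+1)}.$$
For $L=\lceil\log_2n/(11K)\rceil$, this is at most $n^{10/11}$ times a polynomial in $\log n$. The blocks therefore fit for large $n$.

For part (ii), the blocks contain $10^4s(L+1)=O(L\log L)$ samples, so we may take $L=\Omega(n/\log n)$. Q.E.D.

## 5. Conclusion

Regularizing both steps of alternating minimization reduces the iteration bound for CluSL from linear to polylogarithmic in the sample size. For fixed small tolerances, the resulting order $\log^{K-1}n$ is optimal among algorithms based on training calls. Two questions remain open. We have not determined the optimal dependence on $\epsilon$ and $\eta$. Our hard instances also use a different model class for each cluster, so a smaller exponent may be possible when all clusters share one class.

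## Appendix A. Slow Example for the RAM Algorithm

Har-Peled and Sadri (2005) proved a linear lower bound for Lloyd's algorithm with two centers on the line. The following example shows that regularizing only the assignment step does not remove this behavior.

**Example 1** Let $K=2$, $0<\epsilon\le1/2$ and $f_{ik}(m)=(x_i-m)^2$. The $n=21N$ samples are $10N$ copies of $-1$, points $x_1,\dots,x_N\in[-\frac12,\frac12]$ defined below, and $10N$ copies of $1-\sigma_N/(10N)$, where $\sigma_t=x_1+\dots+x_t$.

Let $\delta^t$ place the copies of $-1$ and $x_1,\dots,x_t$ in cluster 1, and all other samples in cluster 2. Its centroids depend only on $x_1,\dots,x_t$:
$$a_t=\frac{\sigma_t-10N}{10N+t}\in[-1,-0.86],\qquad b_t=\frac{10N-\sigma_t}{11N-t}\in[0.86,1.05].$$
A point $x$ of cluster 2 saves more than $2\epsilon$ by switching exactly when
$$x<\phi_t:=\frac{a_t+b_t}2-\frac{\epsilon}{b_t-a_t},$$
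and the bounds above give $\phi_t\in(-\frac12,\frac12)$.

Define $x_1=-\frac12$ and $x_{t+1}=(\phi_{t-1}+\phi_t)/2$ for $t\ge1$. Moving $x_{t+1}$ strictly increases both centroids. The threshold is strictly increasing in each centroid on the ranges above, because $(b-a)^2>2\epsilon$ there. Hence $x_1<\phi_0<x_2<\phi_1<\cdots$. Starting from $\delta^0$, RAM moves exactly one sample per iteration and visits $\delta^1,\dots,\delta^N$.

## Appendix B. Proofs for the Lower Bounds

### B.1 Proof of Lemma 4

Fix an $(\epsilon,\eta)$-stationary point with clusters $C_1,\dots,C_K$. Call a sample *exceptional* if it is alone in its cluster or if one of the $K$ models lowers its cost by (f). Call it *ordinary* otherwise. At most $n_0$ samples are exceptional. Costs are integers and $2\epsilon<1$, so by Observation 1 every ordinary sample lies in a cluster where its cost is smallest. In particular, that cost is at most $8$.

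**Block sizes of part (i).** Suppose that cluster 1 is not at position $\infty$. Let $w_0$ be the empty word. We prove the following claim for $j=1,\dots,r$:

> The model of cluster $j$ is open at a child $w_j$ of $w_{j-1}$, and $C_j$ contains an ordinary sample of $H_{w_j}$.

For $j=r$ this is a contradiction, because that sample costs $9$ by (b).

Assume the claim for all smaller indices. Put $u=w_{j-1}$, and let $w$ be the position of cluster $j$. We first note that $w\le uL$. For $j=1$ this is our supposition. For $j\ge2$, if $w>uL$, then cluster $j$ costs $2$ on $H_u$ by (d), while cluster $j-1$ holds an ordinary sample of $H_u$ at cost $3$, which is impossible. Thus $v=\max\{w,u0\}$ is a child of $u$.

*Step 1: samples outside $V_v$.* The cluster $C_j$ has no ordinary sample in any of the following blocks.

- Blocks of regular words $v'\in W_{j-1}$. Here cluster $j$ costs at most $8$ only on sets $H_{v'}$ with $v'L<w$. Then $v'<u$, and cluster $j-1$ costs $1$ there by (a).
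- Blocks of words in $W_j$ that are not children of $u$. Here cluster $j-1$ costs $0$ by (e), and cluster $j$ costs at least $1$.
- Blocks of later siblings of $v$. Here cluster $j$ costs $9$ by (c).

Cluster $j$ costs $72$ on the remaining blocks of shorter words and outside all blocks. Hence every ordinary sample of $C_j$ lies in $V_v$, in the block of an earlier sibling of $v$, or in the block of a longer word. It follows that at most $e_v$ members of $C_j$ are not ordinary samples of $V_v$, and that $|C_j|\le1001e_v$.

*Step 2: ordinary samples in $V_v$.* On $V_v\setminus U_v$, cluster $j$ costs $72$. On $\bar H_v$, it costs $3$ or $7$, while every other cluster costs at least $8$. For the clusters before $j$, this holds because they are open at ancestors of $v$. On $H_v$, cluster $j$ has a constant cost in $\{3,7,9\}$, and the smallest cost among the other clusters is a constant in $\{0,2,8\}$.

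Therefore the ordinary samples of $C_j\cap V_v$ are exactly those of a set $X\in\{\bar H_v,U_v\}$. If $v=u0$, then $X=\bar H_v$, because $H_{u0}$ costs $0$ in cluster $j-1$ (in cluster $K$ when $j=1$). So $X=U_v$ implies that $v=w$ is regular.

*Step 3: a better model.* In each of two cases we name a competing model and compute its saving on $X$, ignoring (f).

- If $X=\bar H_v$, take a closed model at the position following $v$ that chooses $\bar H_v$ in (a). It saves at least $2|\bar H_v|$.
- If $X=U_v$ and the current model is closed, take an open model at $v$. It saves at least $4|\bar H_v|-2|H_v|$.

By balance, the saving is at least $|V_v|/5=200e_v$ in both cases. Each sample contributes at most $6$, so discarding the exceptional samples of $X$ loses at most $6e_v$. The other members of $C_j$ lose at most $72e_v$ in total. The competitor thus improves $F_j(C_j,\cdot)$ by at least $122e_v>\eta|C_j|$, contradicting (2b).

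Hence $X=U_v$ and the model is open at $v$. Since $|H_v|>n_0$, the set $H_v$ contains an ordinary sample. This proves the claim.

**Block sizes of part (ii).** Here $j=r=1$ and $\eta=0$. Suppose that cluster 1 is at a position $w\ne\infty$. Step 2 applies with $v=w$. An open model costs $9$ on $H_w$, so one of the two cases of Step 3 occurs.

Since $j=r$, rule (a) allows the competitor to copy the current model on all blocks except $V_w$ and the next block, if there is one. At most $s+2$ samples of $V_w$ are exceptional. In the next block, $C_1$ contains only exceptional samples, and there are at most $8s+2$ of them. The competitor therefore improves $F_1(C_1,\cdot)$ by at least
$$2000s-6(s+2)-72(9s+4)>0,$$
contradicting (2b). Q.E.D.

### B.2 Proof of Lemma 5

Let the call be $(j,C)$. If $j=K$, the answer depends only on the first secret. So let $j\le r$. Let $w$ be the first word of $W_j$ for which $H_w$ is not among the first $t$ secrets, with $w=\infty$ if there is none.

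*Step 1: the models at positions up to $w$ are determined by the first $t+2$ secrets.* The lists of all words of $W_j$ before $w$ lie within the first $t$ secrets. Rule (d) uses only sets $H_v$ with $vL<w$, and $H_v$ immediately follows $H_{vL}$. If $w$ is regular, we also need $U_w$, together with $H_{w0}$ when $j<r$ or $H_w$ when $j=r$. These two secrets immediately follow the list of the preceding sibling of $w$. No other secret is used.

As the required vector, take the result of training restricted to positions up to $w$. If $w=\infty$, this is the true answer. Otherwise, by the tie-breaking rule, it suffices to show that with the stated probability no model at a later position is strictly better on $C$.

*Step 2: a likely event.* Consider the event that the following holds for every secret after the first $t$: if $C$ has more than $s$ samples in its host, then the secret contains between one quarter and three quarters of them. Condition on the earlier secrets and apply Hoeffding's inequality with $\lambda=1/4$. A union bound shows that the event fails with probability at most $2Me^{-s/8}$. Assume that it holds.

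*Step 3: comparison.* Let $z'$ be any model at a position $w'>w$. We construct a closed model $z$ at $w$ whose cost on $D=C\cap V_v$ is at most that of $z'$, for every block $V_v$. The choices in (a) and (f) can be made separately in each block.

For $v=w$, both models cost $72$ outside $U_w$. If $|D\cap U_w|\le s$, let $z$ lower all these samples to cost $1$. Otherwise, by (a) and Step 2, $z'$ costs $72$ on at least a quarter of $D\cap U_w$, while $z$ costs $7$ throughout it.

Next consider the following three kinds of blocks. In each, the secret named comes after $H_w$, so Step 2 applies to it.

- $v\in W_j$ is regular and $w<v\le w'$. Then $z'$ costs $72$ outside $U_v$, apart from at most $s$ lowered samples.
- $v\in W_j$ is a seed and $w<v<w'$. Then $z'$ costs $72$ on $H_v$ or on its complement in $V_v$.
- $v\in W_{j-1}$ is regular and $w\le vL<w'$. Then $z'$ costs $72$ outside $H_v$, and $|D\cap H_v|\le\max\{s,3|D|/4\}$.

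On these blocks, $z'$ costs at least $1$ per sample, while $z$ costs at most $9$ and may lower $8s$ samples. If $|D|\le8s$, let $z$ lower all of $D$. Otherwise $z'$ costs $72$ on at least $|D|/4-s\ge|D|/8$ samples of $D$, for a total of at least $9|D|$.

On blocks of words longer than $j$, the model $z$ costs $0$. On every remaining block, and outside all blocks, the rules allow $z$ to copy $z'$. Hence $F_j(C,z)\le F_j(C,z')$. Q.E.D.
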